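# Measurement Duality in the Ising Model and the Exact Learning Threshold for Null Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the bond energies of an Ising model at inverse temperature $\beta$ are measured with Gaussian strength $\Delta=\beta$, the Edwards-Anderson (EA) correlator equals the unmeasured spin correlator. This *higher Nishimori line* has been argued to pass through the learning tricritical point. We extend the identity in three directions, without replicas. First, we show that it is the self-dual case of an exact duality, valid on every finite graph, which for Gaussian measurements exchanges $\Delta$ and $\beta^2/\Delta$. Second, we determine all independent bond measurements for which the identity holds on every graph. For symmetric binary measurements we find the largest range of strengths in which it holds on every graph as an upper bound. On the critical square lattice this excludes EA order for $\gamma\le1/\sqrt3\approx0.577$, against a numerical threshold of $0.598(2)$. Third, we consider null measurements, in which a satisfied bond triggers a detector with probability $1-e^{-2\lambda}$. We prove that the critical Ising model in any dimension $D\ge2$ has EA order if and only if $\lambda>\beta_c$. For this protocol in $D=2$, we prove that the three phases meet exactly at the higher Nishimori point. The corresponding threshold statement for Gaussian measurements remains open.

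## I. Introduction

How much a noisy measurement record reveals about a quantum memory can often be answered through a disordered spin model. For the toric code, that model is the random-bond Ising model on its Nishimori line [1,2], which also describes Bayesian inference of infinite-temperature spins [3]. Deforming the code corresponds to lowering the temperature of the measured spins. The resulting learning phase diagram has a paramagnetic (PM), a 'spin glass' (SG) and a ferromagnetic (FM) phase, which are found to meet at a tricritical point [4,5].

Patil, Pütz, Trebst, Zhu and Ludwig [6] showed that Gaussian measurements have an enlarged replica symmetry on the line $\Delta=\beta$. On this line, every product of spins $\sigma_A$ satisfies

$$\overline{\langle\sigma_A\rangle_{\vec m}^2}=\langle\sigma_A\rangle ,\tag{1}$$

and consecutive odd and even moments agree. They identified the tricritical point with $\Delta=\beta=\beta_c$ by a renormalization group argument.

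Wiese, Das and Nahum [7] found the symmetry independently and gave a criterion for other protocols to possess it. Equivalent identities appear in Nishimori's study of correlated disorder [8], where it is noted that the identification with the multicritical point is unproved. Potts models and more general codes have since been treated [9,10].

Equation (1) is confined to one line and to special protocols. It also says only half of what is needed to locate the transition: it excludes EA order at weaker measurements, but does not show that stronger ones produce it. In this work we extend Eq. (1) off the line and to other protocols, and supply the missing half for null measurements.

### Summary of results

**Duality between weak and strong measurements.** Every protocol has a dual under which gauge-invariant observables have the same statistics (Theorem 1). For Gaussian measurements, this gives exact identities at all $\beta,\Delta>0$, and the bound

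$$\overline{\langle\sigma_A\rangle^2_{\vec m}}\Big|_{\Delta}\;\cdot\;\overline{\langle\sigma_A\rangle^2_{\vec m}}\Big|_{\beta^2/\Delta}\;\ge\;\langle\sigma_A\rangle^2 .$$

**General and binary protocols.** Equation (1) holds on all graphs only for self-dual protocols (Theorem 2). For the binary protocol simulated in Refs. [4,6], it holds on all graphs as an upper bound precisely when it does so on a single bond (Theorem 3).

**Exact threshold in $D>1$ dimensions.** For null measurements, the learning threshold of the critical Ising model is exactly the higher Nishimori point. In $D=2$ this is the only point where all three phases meet (Theorem 4 and Corollary 5). To our knowledge, this is the first proof of that identification for any protocol on a finite-dimensional lattice.

The proofs adapt Nishimori's gauge averaging [2,8], the bond-by-bond comparison used in information percolation [11,12], the Edwards-Sokal coupling [13], and the differential inequality of Duminil-Copin and Tassion [14].

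Section II fixes the setup. Sections III–V state the results, and Sec. VI discusses what remains open. The longer proofs are in the appendices.

## II. The Setup

Consider Ising spins on a finite graph with $N$ sites, at inverse temperature $0<\beta<\infty$. Write $\theta=\tanh\beta$, $\sigma_e=\sigma_i\sigma_j$ for a bond $e=\langle ij\rangle$, and $\sigma_A=\prod_{i\in A}\sigma_i$.

A *protocol* is a pair of probability densities $W_\pm$ with respect to a common reference measure. Given the spins, the outcomes $m_e$ are independent, with densities $W_{\sigma_e}$. Three examples will be used.

- **Gaussian:** $m_e$ is normal with mean $\sigma_e$ and variance $1/\Delta$.
- **Binary:** $m_e=\pm1$ with probability $(1+\gamma m_e\sigma_e)/2$, where $0<\gamma<1$.
- **Null:** a detector clicks with probability $1-e^{-2\lambda}$ if $\sigma_e=1$, and never if $\sigma_e=-1$.

In the toric code formulation [4,6], the null protocol has Kraus operators $\sqrt{1-e^{-2\lambda}}\,\hat\Pi_+$ and $e^{-\lambda}\hat\Pi_++\hat\Pi_-$, where $\hat\Pi_\pm$ are the Pauli-$Z$ projectors.

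It is convenient to record an outcome through the coupling it produces. Define $r(m)$ and $t(m)\in[-1,1]$ by

$$(1\pm\theta)W_\pm(m)=r(m)\,[1\pm t(m)] .$$

Then $r$ is a probability density, and the law $\rho$ of $t$ under $r$ has mean $\theta$. Conversely, every law on $[-1,1]$ with mean $\theta$ defines a protocol. We call protocols with the same $\rho$ *equivalent*, and write $M_k=\int t^k\,d\rho$.

Set

$$Z_A(t)=2^{-N}\sum_\sigma\sigma_A\prod_e(1+t_e\sigma_e),\qquad Z=Z_\emptyset .$$

By Bayes' rule, the couplings have law $Z(t)\prod_e\rho(dt_e)/Z(\theta)$. The conditional correlator is $\langle\sigma_A\rangle_t=Z_A(t)/Z(t)$, which we set to zero if $Z(t)=0$. An overbar denotes the average over outcomes, and

$$G_q(A)=\overline{\langle\sigma_A\rangle_t^{\,q}} .$$

Thus $G_1(A)=\langle\sigma_A\rangle$ is the unmeasured correlator and $G_2$ is the EA correlator. By Jensen's inequality, further random processing of the record cannot increase $G_2$.

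On $\mathbb Z^D$ we use boxes $\Lambda_L=[-L,L]^D$ with free boundaries and let $L\to\infty$ first. Lower bounds refer to the $\liminf$ and upper bounds to the $\limsup$. The phases are defined through $|i-j|\to\infty$:

- PM means that $G_2(i,j)\to0$.
- SG means that $G_1(i,j)\to0$ while $G_2(i,j)$ stays bounded away from zero.
- FM means that $G_1(i,j)$ stays bounded away from zero.

For $D\ge2$, the FM phase is $\beta>\beta_c$, and $G_1(i,j)\to0$ for $\beta\le\beta_c$ [15,16]. At $\beta_c$ in $D=2$, $G_1(i,j)\asymp|i-j|^{-1/4}$ [15].

## III. The Higher Nishimori Line as a Self-Dual Line

Let $\nu$ be a probability measure on pairs $(t,t')\in[-1,1]^2$. Assume that it is invariant under $(t,t')\to(-t,-t')$ and that $\int tt'\,d\nu=\theta$. It defines two protocols, both with outcome $(t,t')$:

$$W_\pm=\frac{(1\pm t)(1+t')}{1\pm\theta}\,\nu,\qquad W^*_\pm=\frac{(1+t)(1\pm t')}{1\pm\theta}\,\nu .\tag{2}$$

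We call them *dual*. The coupling produced by $W$ is $t$, and the one produced by $W^*$ is $t'$.

Up to equivalence, every protocol arises as such a $W$. To see this, let $\bar\rho$ be the symmetrization of $\rho$. Then $d\rho/d\bar\rho=1+g(t)$ with $g$ odd and $|g|\le1$. Take $\nu$ to be the law of $(t,g(t))$ under $\bar\rho$.

A gauge transformation $\tau_i=\pm1$ multiplies both $t_e$ and $t'_e$ by $\tau_i\tau_j$. Below, overbars refer to $W$, and $G_q^*$ denotes the moments of $W^*$.

**Theorem 1.** *On any finite graph, every gauge-invariant function of $(t,t')$ has the same distribution under $W$ and under $W^*$. Moreover, for every $A$ and every integer $q\ge1$,*

$$\overline{\langle\sigma_A\rangle_t\,\langle\sigma_A\rangle_{t'}}=\langle\sigma_A\rangle,\tag{3}$$

$$\overline{\langle\sigma_A\rangle_{t'}^{\,2q-1}}=\overline{\langle\sigma_A\rangle_{t'}^{\,2q}}=G^*_{2q}(A),\tag{4}$$

$$G_2(A)\,G_2^*(A)\ge\langle\sigma_A\rangle^2.\tag{5}$$

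*Proof.* Let $F(t,t')$ be bounded, and suppose that a gauge transformation multiplies it by $\tau_A$. Writing $d\nu$ for the product measure over bonds,

$$\overline F=\frac1{Z(\theta)}\int F\,Z(t)\prod_e(1+t'_e)\,d\nu=\frac1{Z(\theta)}\int F\,Z(t)\,Z_A(t')\,d\nu .\tag{6}$$

For the second equality, change variables by a gauge transformation, which preserves $d\nu$ and $Z(t)$, and average over all $\tau$.

For $A=\emptyset$ the weight is $Z(t)Z(t')\,d\nu$. The same calculation for $W^*$ gives the same weight, which proves the first claim.

Since $Z_A(t')=\langle\sigma_A\rangle_{t'}Z(t')$, Eq. (6) also gives $\overline F=\overline{F\,\langle\sigma_A\rangle_{t'}}$. The choice $F=\langle\sigma_A\rangle_t$ yields Eq. (3). The choice $F=\langle\sigma_A\rangle_{t'}^{2q-1}$, together with the first claim, yields Eq. (4). Equation (5) follows from these two by Cauchy-Schwarz. ∎

For Gaussian measurements, put $n=\beta+\Delta m$ and $n'=\beta n/\Delta$, and take

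$$t=\tanh n,\qquad t'=\tanh n',\qquad d\nu\propto\cosh n\,\cosh n'\;e^{-n^2/2\Delta}\,dn .$$

A Gaussian integral gives $\int tt'\,d\nu=\tanh\beta$. Under $W_\pm$, the variable $n$ is normal with mean $\beta\pm\Delta$ and variance $\Delta$. Under $W^*_\pm$, the variable $n'$ is normal with mean $\beta\pm\Delta^*$ and variance $\Delta^*$, where

$$\Delta^*=\beta^2/\Delta .\tag{7}$$

The dual is therefore the Gaussian protocol of strength $\Delta^*$. At $\Delta=\beta$ we have $t'=t$, and Eqs. (3) and (4) reduce to the identities of Ref. [6].

On the critical square lattice, the correlator in Eq. (3) decays as $|i-j|^{-1/4}$ for *every* $\Delta$. Whenever the exponents defined by $G_2(i,j)=|i-j|^{-2X_2+o(1)}$ exist, Eq. (5) gives

$$X_2(\Delta)+X_2(\beta_c^2/\Delta)\le\tfrac14 .\tag{8}$$

The known value $X_2(\beta_c)=1/8$ saturates this bound. If $X_2$ keeps its unmeasured value $1/4$ at some strength, it must vanish at the dual strength.

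## IV. Exact Results for General and Binary Protocols

### A. Protocols satisfying the EA identity

Call a protocol *self-dual* if $\rho(dt)=(1+t)\,\bar\rho(dt)$, so that one may take $t'=t$ in Eq. (2).

**Theorem 2.** *For any protocol and any $0<\beta<\infty$, the following are equivalent.*

1. *The protocol is self-dual.*
2. *$G_2(A)=G_1(A)$ for every finite graph and every $A$.*
3. *$G_2(i,j)=G_1(i,j)$ for neighboring sites, on a single bond and on every cycle.*

That (1) implies (2) is the enlarged symmetry of Refs. [6–8], and follows here from Eq. (3). The new part is the converse, proved in App. A.

A self-dual law with an atom at $t\in(0,1)$ also has one at $-t$. The binary protocol, with atoms $\tanh(\beta\pm\operatorname{artanh}\gamma)$, is therefore never self-dual.

### B. An optimal bound for binary measurements

**Theorem 3.** *Suppose that $\rho$ has two atoms $t_1>t_2$, with $t_1+t_2\ge0$. Then $G_2(A)\le G_1(A)$ holds for every finite graph and every $A$ if and only if $M_2\le\theta$.*

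The proof, in App. B, compares the protocol with a self-dual one having three outcomes.

The binary protocol satisfies $t_1+t_2\ge0$ and has $1-M_2=(1-\theta^2)(1-\gamma^2)/(1-\theta^2\gamma^2)$. The criterion becomes

$$\gamma^2\le\frac{\theta}{1+\theta-\theta^2}.\tag{9}$$

For $\beta\le\beta_c$, this region is in the PM phase in every dimension $D\ge2$. On the critical square lattice $\theta=\sqrt2-1$, and the right-hand side equals $1/3$. Hence

$$\overline{\langle\sigma_i\sigma_j\rangle^2_{\vec m}}\le\frac{\rm const}{|i-j|^{1/4}}\qquad\text{for }\gamma\le\frac1{\sqrt3}=0.577\ldots\tag{10}$$

This lower bound on the learning threshold is within 4% of the numerical value $\gamma_c=0.598(2)$ [4].

The null protocol has $t_1=1$, $t_2=\tanh(\beta-\lambda)$ and $M_2=\theta-(1-\theta)t_2$. Therefore

$$G_2(A)\le G_1(A)\qquad\text{for }\lambda\le\beta .\tag{11}$$

It is self-dual at $\lambda=\beta$, which is its higher Nishimori line.

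## V. Learning Transitions in $D>1$ Dimensions

An outcome *certifies* a bond if it is impossible when $\sigma_e=-1$. Define

$$p_W=\int_{\{W_-=0\}}W_+,\qquad B_W=\int\sqrt{W_+W_-}.$$

Thus $p_W$ is the probability that a satisfied bond is certified. By Cauchy-Schwarz, $B_W\le\sqrt{1-p_W}$. Equality holds only for protocols equivalent to a null protocol.

**Theorem 4.** *Consider $\mathbb Z^D$ with $D\ge2$, and a protocol with $p_W\ge1-e^{-2\beta_c}$ that is not equivalent to the null protocol with $\lambda=\beta_c$. Then*

$$s_c:=\frac{1-e^{\beta_c}B_W}{1+e^{\beta_c}B_W}>0,$$

*and the following hold.*

*(a) At $\beta=\beta_c$, $G_2(i,j)\ge s_c^2$ for all $i,j$.*

*(b) If $D=2$, there is $\beta_0<\beta_c$ such that $\inf_{i,j}G_2(i,j)>0$ for every $\beta\in(\beta_0,\beta_c)$.*

In particular, adding any informative bond measurement, however weak, to the critical self-dual null protocol produces EA order.

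The proof is in App. C. Part of the record gives the observer the Fortuin-Kasteleyn (FK) clusters. The rest acts at least as well as a sparse set of extra bonds between them. At criticality, any positive density of extra bonds creates an infinite cluster.

**Corollary 5.** *Consider null measurements on $\mathbb Z^D$, $D\ge2$. At $\beta=\beta_c$,*

$$G_2(i,j)\le\langle\sigma_i\sigma_j\rangle\to0\quad\text{if }\lambda\le\beta_c,\qquad G_2(i,j)\ge\tanh^2\frac{\lambda-\beta_c}{2}\quad\text{if }\lambda>\beta_c.\tag{12}$$

*For $D=2$, the point $\beta=\lambda=\beta_c$ is the only point of the $(\beta,\lambda)$ plane all of whose neighborhoods meet the PM, SG and FM phases.*

*Proof.* Equation (12) follows from Eq. (11) and Theorem 4(a), with $B_W=e^{-\lambda}$.

A point adjacent to all three phases must have $\beta=\beta_c$. If $\lambda<\beta_c$, Eq. (11) shows that all nearby points with $\beta\le\beta_c$ are PM. If $\lambda>\beta_c$, apply Theorem 4 at some $\lambda'\in(\beta_c,\lambda)$. Since $G_2$ increases with $\lambda$ (clicks can be discarded at random), all nearby points with $\beta\le\beta_c$ are SG. Both kinds of points, and FM points, accumulate at $\beta=\lambda=\beta_c$. ∎

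## VI. Discussion and Outlook

The higher Nishimori identities are the self-dual case of relations that hold across the learning phase diagram. By comparison of protocols, they also bound binary measurements, which lack the symmetry. For null measurements, the self-dual point is provably the learning threshold of the critical model.

We have not proved that the Gaussian threshold equals $\beta_c$. Nor do we claim that the null and Gaussian points share a universality class. At $\lambda=\beta$ the conditional correlators take only the values $0$ and $1$, so all their moments coincide, whereas simulations of the Gaussian point show multiscaling [7].

The proof of Theorem 4 needs certified bonds, because exploring their clusters leaves exactly free boundary conditions. For Gaussian noise, Eq. (5) offers another route: a bound $G_2\le{\rm const}\cdot G_1^2$ at some $\Delta<\beta_c$ would imply EA order at $\beta_c^2/\Delta$.

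## Appendix A: Derivation of Self-Duality from the EA Identity

We prove that (3) implies (1) in Theorem 2. On a single bond, $G_1=M_1=\theta$ and $G_2=M_2$, so $M_1=M_2$.

Take a cycle of $\ell+1$ bonds, $\ell\ge2$. Let $U$ be the coupling on $\langle ij\rangle$ and $V$ the product of the other couplings. Then $Z=1+UV$ and $Z_{\{i,j\}}=U+V$. With $E$ denoting integration against $\prod_e\rho(dt_e)$,

$$Z(\theta)(1-G_1)=(1-\theta)(1-\theta^\ell),\qquad Z(\theta)(1-G_2)=E\,\frac{(1-U^2)(1-V^2)}{1+UV},$$

where the integrand is zero if $UV=-1$.

Expand the denominator as a geometric series. The absolute values of the resulting terms sum to at most $2$, so we may integrate term by term. The zeroth term equals $(1-\theta)(1-\theta^\ell)$. Thus $G_1=G_2$ gives

$$\sum_{k\ge1}(-1)^k\,(M_k-M_{k+2})\,(M_k^\ell-M_{k+2}^\ell)=0.\tag{A1}$$

Note also that $\sum_k|M_k-M_{k+2}|\le\int\sum_k|t|^k(1-t^2)\,d\rho\le2$.

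We claim that $M_{2j-1}=M_{2j}$ for all $j\ge1$. If $\rho$ is supported on $\{0,\pm1\}$, this is just $M_1=M_2$. Otherwise

$$|M_k|\le\int|t|^{2j+1}d\rho<M_{2j}\qquad\text{for all }k\ge2j+1 .$$

Suppose that the claim holds up to $j$. The terms with $k\le2j-2$ in Eq. (A1) then cancel in pairs. Divide by $M_{2j}^\ell$ and let $\ell\to\infty$. By dominated convergence only $k=2j-1$ and $k=2j$ survive, giving

$$-(M_{2j-1}-M_{2j+1})+(M_{2j}-M_{2j+2})=0 .$$

Hence $M_{2j+1}=M_{2j+2}$, which completes the induction.

The measures $\rho$ and $(1+t)\bar\rho$ on $[-1,1]$ thus have the same moments, so they are equal. ∎

## Appendix B: Derivation of the Bound for Two Outcomes

### 1. Comparing protocols

For $|c|<1$ define

$$I_\rho(c)=\int\frac{t^2}{1+ct}\,\rho(dt).$$

The next lemma is a form of the "less noisy" comparison of channels [17], applied one bond at a time as in Refs. [11,12].

**Lemma B.** *If $\rho$ and $\tilde\rho$ have mean $\theta$ and $I_\rho\le I_{\tilde\rho}$ on $(-1,1)$, then $G_2^\rho(A)\le G_2^{\tilde\rho}(A)$ on every finite graph.*

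*Proof.* Allow the law to depend on the bond, so that $Z(\theta)G_2=\int(Z_A^2/Z)\prod_e\rho_e(dt_e)$. Fix all couplings except $t=t_e$, and let $z$ be the partition function without $e$. If $z=0$, the integrand vanishes.

Otherwise, let $a,b,c$ be the expectations of $\sigma_A$, $\sigma_A\sigma_e$, $\sigma_e$ in the model without $e$. Then

$$\frac{Z_A^2}{zZ}=\frac{(a+bt)^2}{1+ct}=a^2(1+ct)+2a(b-ac)t+(b-ac)^2\frac{t^2}{1+ct}.$$

If $|c|=1$, then $b=ac$ and the last term is absent. The first two terms are affine in $t$, so their integrals depend only on $\theta$. Replacing $\rho$ by $\tilde\rho$ on $e$ therefore cannot decrease the integral. Do this for each bond in turn. ∎

### 2. Proof of Theorem 3

The single bond shows that $M_2\le\theta$ is necessary.

For sufficiency, we first reduce to $M_2=\theta$. Move $(t_1,t_2)$ along the straight line toward $(1,-1)$, adjusting the weights to keep the mean. The sum $t_1+t_2$ stays nonnegative, and $M_2=\theta^2+(t_1-\theta)(\theta-t_2)$ rises continuously to $1$. Since $t^2/(1+ct)$ is convex in $t$, this spreading cannot decrease $I_\rho$. We stop when $M_2=\theta$; by Lemma B it suffices to treat that law.

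Put $\Sigma=t_1+t_2$ and $P=t_1t_2$. Integrating $t^2=\Sigma t-P$ gives $P=-\theta(1-\Sigma)$. Define

$$\kappa=\Sigma-P=\theta+(1-\theta)\Sigma .$$

Then $1-\kappa=(1-t_1)(1-t_2)\ge0$. Hence $0\le\Sigma\le1$ and $\theta\le\kappa\le1$. Consequently

$$\tilde\rho=\Big(1-\frac\theta\kappa\Big)\delta_0+\frac{\theta}{2\kappa}\Big[(1+\sqrt\kappa)\,\delta_{\sqrt\kappa}+(1-\sqrt\kappa)\,\delta_{-\sqrt\kappa}\Big]$$

is a self-dual probability law with mean $\theta$.

On the support of $\rho$ we have $t^2(\Sigma-t)=Pt$. Using this,

$$I_\rho(c)=\frac{\theta(1+Pc)}{1+\Sigma c+Pc^2},\qquad I_{\tilde\rho}(c)=\frac{\theta(1-\kappa c)}{1-\kappa c^2}.$$

Subtracting,

$$I_{\tilde\rho}(c)-I_\rho(c)=\frac{\theta(1-\theta)\,\Sigma(1-\Sigma)\,c^2}{(1-\kappa c^2)(1+ct_1)(1+ct_2)}\ge0 .$$

Lemma B and Eq. (3) now give $G_2^\rho\le G_2^{\tilde\rho}=G_1$. ∎

## Appendix C: Derivation of the Learning Threshold

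### 1. Known results used

Let $\phi_{H,\beta}$ be the free random-cluster measure on a finite graph $H$, with cluster weight $2$ and bond parameter $p_\beta=1-e^{-2\beta}$. A set of sites is identified with the subgraph it induces.

**(F1)** [13,18] Open each satisfied bond of an Ising configuration independently with probability $p_\beta$. The open bonds $\omega$ have law $\phi_{H,\beta}$. Given $\omega$, the clusters carry independent uniform signs, so $\phi_{H,\beta}(i\leftrightarrow j)=\langle\sigma_i\sigma_j\rangle_{H,\beta}$.

**(F2)** [18] The measure $\phi_{H,\beta}$ is positively associated and dominates independent percolation of density $\tanh\beta$. Given all bonds not contained in a set of sites $S$, the law inside $S$ dominates $\phi_{S,\beta}$. It equals $\phi_{S,\beta}$ if all bonds leaving $S$ are closed. The limit $\phi_\beta=\lim_L\phi_{\Lambda_L,\beta}$ exists, has these same properties, and is invariant under the lattice symmetries.

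**(F3)** [14,19] For every finite $S\subset\mathbb Z^D$ containing $0$,

$$\beta_c\sum_{\langle ij\rangle:\,i\in S,\,j\notin S}\langle\sigma_0\sigma_i\rangle_{S,\beta_c}\ge1 .$$

Since $\beta_c\le\frac12\ln(1+\sqrt2)<1$ for $D\ge2$, the sum itself is at least $1$.

**(F4)** [20] A translation-invariant bond percolation on $\mathbb Z^D$ with finite energy has almost surely at most one infinite cluster.

**(F5)** [21] Let $\mathcal C(a,b)$ be the event that $[-a,a]\times[-b,b]$ has an open left-right crossing. There is an increasing homeomorphism $\psi$ of $[0,1]$ such that $\mathbb P[\mathcal C(3n,n)]\ge\psi(\mathbb P[\mathcal C(n,3n)])$ for all $n$. This holds for every positively associated bond percolation $\mathbb P$ invariant under the symmetries of $\mathbb Z^2$.

**(F6)** [15] In $D=2$ there is $c>0$ with $\phi_{\beta_c}(\Lambda_n\not\leftrightarrow\partial\Lambda_{2n})\ge c$ for all $n\ge1$.

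**(F7)** [22] For every $R$ there is $\delta_R>0$ with the following property. If each site of $\mathbb Z^2$ is good with probability at least $1-\delta_R$, conditionally on the states of all sites at distance at least $R$, then the good sites percolate.

Let $\mathbb P_{H,\beta,s}$ be the law of $\omega\cup\eta$, where $\omega\sim\phi_{H,\beta}$ and $\eta$ is an independent percolation of density $s$. Write $\mathbb P_{\beta,s}$ for its infinite-volume limit. Adding independent bonds is not the same as raising $\beta$ (compare Ref. [23]), so percolation of $\mathbb P_{\beta_c,s}$ needs a proof.

If $B_W=0$, all bonds are read perfectly and Theorem 4 is trivial. We assume $B_W>0$ from now on.

### 2. From the measurement record to percolation

Suppose that $p_W\ge p_\beta$, and define $K\ge0$ by $e^{-2K}=e^\beta B_W$. We show that on any finite graph $H$,

$$G_2(i,j)\ge\mathbb P_{H,\beta,\tanh K}(i\leftrightarrow j).\tag{C1}$$

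Let $Q$ be $W_+$ conditioned on a certifying outcome. Define probability densities $V_\pm$ by

$$W_+=p_\beta Q+e^{-2\beta}V_+,\qquad V_-=W_- .$$

Since $Q$ vanishes wherever $W_->0$, we have $\int\sqrt{V_+V_-}=e^\beta B_W=e^{-2K}$.

The observer processes the record in three steps, using fresh randomness.

1. Declare each certified bond open with probability $p_\beta/p_W$. All other bonds are closed. Call the result $\omega$.
2. Sample auxiliary spins $u$, constant on the clusters of $\omega$, with weight $e^{-2K}$ for each bond with $u_e=-1$.
3. On each closed bond, set $z_e=m_e$ if $u_e=1$. If $u_e=-1$, draw $z_e$ from the density $e^{2K}\sqrt{V_+V_-}$.

Step 1 opens each satisfied bond with probability $p_\beta$. By (F1), given $\omega$, the true spins $\sigma$ are uniform among configurations constant on clusters. Given $(\sigma,\omega)$, the outcomes on closed bonds are independent with densities $V_{\sigma_e}$.

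Put $\sigma'_i=\sigma_iu_i$. Given $\omega$, both $\sigma$ and $\sigma'$ are constant on clusters, and the joint density of $(\sigma,\sigma',z)$ is proportional to

$$\prod_{e\ \rm closed}\sqrt{V_{\sigma_e}(z_e)}\;\sqrt{V_{\sigma'_e}(z_e)} .$$

Indeed, a bond with $u_e=1$ contributes $V_{\sigma_e}$, and one with $u_e=-1$ contributes $e^{-2K}e^{2K}\sqrt{V_+V_-}$.

Hence $\sigma$ and $\sigma'$ are independent and identically distributed given $(\omega,z)$. As $(\omega,z)$ was obtained by processing the record,

$$G_2(i,j)\ge E\big[E[\sigma_i\sigma_j\mid\omega,z]^2\big]=E[\sigma_i\sigma_j\sigma_i'\sigma_j']=E[u_iu_j].$$

Given $\omega$, the spins $u$ form an Ising model of coupling $K$ on the graph with the clusters contracted. Applying (F1) and (F2) to that graph proves Eq. (C1).

Now take $H=\Lambda_L$ and $s=\tanh K$. The event $i\leftrightarrow j$ is an increasing union of local events, so Eq. (C1) passes to the limit. The measure $\mathbb P_{\beta,s}$ is translation invariant, positively associated, and has finite energy. By (F4),

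$$G_2(i,j)\ge\mathbb P_{\beta,s}(i\leftrightarrow\infty,\ j\leftrightarrow\infty)\ge\mathbb P_{\beta,s}(0\leftrightarrow\infty)^2.\tag{C2}$$

Here $s=s_c$ at $\beta=\beta_c$. For $\beta<\beta_c$, the hypothesis $p_W\ge p_\beta$ still holds and $s\ge s_c$.

### 3. Proof of Theorem 4(a)

We adapt the argument of Ref. [14], differentiating in $s$ at fixed temperature. Fix $L>\ell$, put $T=\Lambda_L\setminus\Lambda_\ell$, and let

$$f(s)=\mathbb P_{\Lambda_L,\beta_c,s}(0\leftrightarrow T).$$

Russo's formula for the independent bonds $\eta$ gives

$$(1-s)f'(s)=\sum_e\mathbb P(e\text{ is closed in }\omega\cup\eta\text{ and pivotal for }0\leftrightarrow T).$$

Let $\mathcal S\subset\Lambda_\ell$ be the set of sites not connected to $T$ in $\omega\cup\eta$. The event $\{\mathcal S=S\}$ depends only on bonds not contained in $S$, and it forces every bond leaving $S$ to be closed. By (F2), the conditional law of $\omega$ in $S$ is therefore $\phi_{S,\beta_c}$.

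Suppose that $\mathcal S=S\ni0$. A bond $\langle ij\rangle$ with $i\in S$ and $j\notin S$ is then closed, and it is pivotal whenever $\omega$ connects $0$ to $i$ inside $S$. By (F1) and (F3),

$$(1-s)f'(s)\ge\sum_{S\ni0}\mathbb P(\mathcal S=S)\sum_{\langle ij\rangle:\,i\in S,\,j\notin S}\langle\sigma_0\sigma_i\rangle_{S,\beta_c}\ge1-f(s).$$

Thus $(1-f)/(1-s)$ is nonincreasing, and $f(s)\ge s$. Letting $L\to\infty$ and then $\ell\to\infty$,

$$\mathbb P_{\beta_c,s}(0\leftrightarrow\infty)\ge s.\tag{C3}$$

Together with Eq. (C2), this proves part (a). ∎

### 4. Proof of Theorem 4(b)

Let $D=2$ and $\mathbb P=\mathbb P_{\beta_c,s_c}$. By Eq. (C2) and monotonicity in $s$, it suffices to show that $\mathbb P_{\beta,s_c}$ percolates for $\beta$ slightly below $\beta_c$.

*Crossings are likely at $\beta_c$.* The measure $\mathbb P$ is ergodic, because $\phi_{\beta_c}$ is mixing [18]. By Eq. (C3) and (F4), it has almost surely exactly one infinite cluster. Given $\delta>0$, choose $k$ with $\mathbb P(\Lambda_k\leftrightarrow\infty)\ge1-\delta^4$.

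For $n>k$, consider the four events that $\Lambda_k$ is joined within $\Lambda_n$ to a given side of $\Lambda_n$. They are increasing and equally likely, so by positive association each has probability at least $1-\delta$. By uniqueness, the probability that two distinct clusters within $\Lambda_n$ join $\Lambda_k$ to $\partial\Lambda_n$ tends to zero. Hence $\mathbb P[\mathcal C(n,n)]\to1$. Since $\mathcal C(n,n)\subset\mathcal C(n,3n)$, (F5) gives $\mathbb P[\mathcal C(3n,n)]\to1$.

Let $\mathcal E_n$ be the intersection of $\mathcal C(3n,n)$ with its rotation by $\pi/2$. This event is increasing, depends only on bonds in $\Lambda_{3n}$, and has $\mathbb P(\mathcal E_n)\to1$.

*Passing to a free box.* Let $\mathcal U$ be the set of sites of $\Lambda_{6n}$ not connected to $\partial\Lambda_{6n}$ in $\omega$. By (F6), $\mathcal U\supset\Lambda_{3n}$ with probability at least $c$. Given $\mathcal U=U$, the law of $\omega$ in $U$ is $\phi_{U,\beta_c}$, which is dominated by $\phi_{\Lambda_{6n},\beta_c}$. Therefore

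$$\mathbb P(\mathcal E_n^c)\ge c\;\mathbb P_{\Lambda_{6n},\beta_c,s_c}(\mathcal E_n^c).$$

Fix $n$ so large that the last probability is less than the constant $\delta_5$ of (F7). It is a finite-volume probability and hence continuous in $\beta$. It therefore stays below $\delta_5$ on some interval $(\beta_0,\beta_c)$.

*Joining the crossings.* Fix $\beta$ in that interval. Call $v\in\mathbb Z^2$ good if the translate of $\mathcal E_n$ by $2nv$ occurs. The states of sites at sup-distance at least $5$ from $v$ depend only on bonds outside $2nv+\Lambda_{6n}$. By (F2), conditionally on these states, $v$ is good with probability at least $1-\delta_5$ under $\mathbb P_{\beta,s_c}$. By (F7), the good sites percolate.

The two crossings belonging to a good site intersect each other. For neighboring good sites, a horizontal crossing of one meets a vertical crossing of the other. Hence $\omega\cup\eta$ has an infinite cluster, and $\mathbb P_{\beta,s_c}(0\leftrightarrow\infty)>0$ by translation invariance. ∎

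## References

1. E. Dennis, A. Kitaev, A. Landahl and J. Preskill, J. Math. Phys. **43**, 4452 (2002).
2. H. Nishimori, Prog. Theor. Phys. **66**, 1169 (1981).
3. Y. Iba, J. Phys. A **32**, 3875 (1999).
4. M. Pütz, S. J. Garratt, H. Nishimori, S. Trebst and G.-Y. Zhu, arXiv:2504.12385.
5. A. Nahum and J. L. Jacobsen, arXiv:2504.01264.
6. R. A. Patil, M. Pütz, S. Trebst, G.-Y. Zhu and A. W. W. Ludwig, *Higher Nishimori Criticality and Exact Results at the Learning Transition of Deformed Toric Codes*, arXiv:2604.06324.
7. K. J. Wiese, A. Das and A. Nahum, arXiv:2604.23346.
8. H. Nishimori, arXiv:2602.22657.
9. R. A. Patil, M. Pütz, R. Mukherjee, G.-Y. Zhu, S. Trebst and A. W. W. Ludwig, arXiv:2608.20268.
10. H. Ebisu and M. Honda, arXiv:2611.06154.
11. E. Abbe and E. Boix, arXiv:1806.03227.
12. Y. Polyanskiy and Y. Wu, arXiv:1806.04195.
13. R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).
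14. H. Duminil-Copin and V. Tassion, Commun. Math. Phys. **343**, 725 (2016); correction, **359**, 821 (2018).
15. H. Duminil-Copin, C. Hongler and P. Nolin, Commun. Pure Appl. Math. **64**, 1165 (2011).
16. M. Aizenman, H. Duminil-Copin and V. Sidoravicius, Commun. Math. Phys. **334**, 719 (2015).
17. A. Makur and Y. Polyanskiy, IEEE Trans. Inf. Theory **64**, 5704 (2018).
18. G. Grimmett, *The Random-Cluster Model* (Springer, 2006).
19. B. Simon, Commun. Math. Phys. **77**, 111 (1980); E. H. Lieb, *ibid.* **77**, 127 (1980).
20. R. M. Burton and M. Keane, Commun. Math. Phys. **121**, 501 (1989).
21. L. Köhler-Schindler and V. Tassion, Duke Math. J. **172**, 809 (2023).
22. T. M. Liggett, R. H. Schonmann and A. M. Stacey, Ann. Probab. **25**, 71 (1997).
23. H. Duminil-Copin, C. Garban and G. Pete, arXiv:1111.0144.
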